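# The Cost of Integrating over the Non-Informative Manifold in Nearly Linear Bayesian Experimental Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [1], the expected information gain of an under-determined experiment was approximated by linearizing the non-informative manifold, at the price of an error that stays bounded as the number $M$ of observations grows. In this work, we ask how far any algorithm can reduce that error. We consider a standard Gaussian prior, standard Gaussian noise, and models with $r$ outputs and $r+k$ parameters. The models lie within $\eta\le 1/2$ of a coordinate projection, together with their derivatives up to any fixed order $j\ge2$. We assume that $r$ is large, that $k$ exceeds a constant, and that $\eta^2r\ge r^\delta$ for a fixed $\delta\in(0,1/2]$. Let $q=\min\{\eta^2r,\,k\log r\}$. For $M\ge r$, every randomized adaptive algorithm that evaluates the model and all its derivatives at $\exp(cq/\log^2r)$ points has worst-case error at least $cq/\log^2r$. The same bound holds for choosing between two designs. For $M\ge16r^2$, a single-loop formula has error $O(q)$, and $\exp(O(q))$ evaluations give error at most one. When $k\le(\eta^2r)^{1-\delta}$, the factors $\log^2r$ disappear, so the error and the logarithm of the cost are determined up to constants. When $k\ge\eta\sqrt r$ and $M\ge16r^2$, the linearized formula of [1] also has error $O(q)$.

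**Keywords:** Bayesian statistics; Optimal experimental design; Information gain; Laplace approximation; Unidentifiable parameters; Query complexity.

**AMS subject classification:** 62K05, 65C60, 65Y20

## 1. Introduction

In Bayesian experimental design, experiments are ranked by the mutual information between the parameters and the data, known as the expected information gain. When the data determine the parameters, the Laplace approximation reduces this nested integral to a prior average of a local quantity [2]. Long, Scavino, Tempone and Wang [1] treated under-determined models, whose posterior concentrates on a non-informative manifold. Their expansion retains an inner integral over this manifold. In their Theorem 8, the manifold is replaced by a tangent plane, which introduces an error of order $O(1)$ in the number of observations. Later work developed Laplace-based importance sampling [3], multimodal approximations [4], estimators with nuisance parameters [5], and convergence conditions for singular Hessians [6]. Recently, Doumbouya, Vidard and Zahm [7] bounded the information gain from both sides using few gradient evaluations, with a gap controlled by the nonlinearity of the model.

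One might therefore expect that the manifold integral can be computed cheaply when the model is nearly linear. In this work, we show that it cannot. Our models have Jacobians whose singular values are close to one. Their non-informative manifolds are connected graphs, uniformly close to parallel planes. Nevertheless, under the assumptions in the abstract, the number of evaluations needed for unit accuracy is polynomial in the rank $r$ if and only if the manifold dimension $k$ stays bounded. For $k=r$ and any fixed $\eta>0$, an error of order $r/\log^2r$ survives $\exp(cr/\log^2r)$ evaluations, with $c$ depending on $\eta$ and $j$. Determined models ($k=0$) in the same class need only polynomially many evaluations.

The closest lower bound that we know is due to Goldfeld, Greenewald and Polyanskiy [8]. They use random coding to show that estimating the entropy of a Gaussian convolution needs exponentially many independent samples; see also [9] for sample-based limits on mutual information bounds. These results do not cover algorithms that choose where to evaluate a smooth model and use its derivatives, as Laplace methods do. Exponential query bounds are known for non-log-concave sampling [10], where the hard instances hide one small region. The information gain is a prior average, so here the hidden structure must affect typical parameters, while the model stays uniformly close to linear.

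Our construction lets the model take one short gradient ascent step on a random landscape, which is selected by the unidentifiable parameters. The step has length at most $\eta$, yet it raises the landscape far enough that the data reveal which landscape was used. We then hide repetitions among the landscapes. The hiding device is the classical lower bound for Simon's problem [11], and the use of collisions against entropy estimators appears in [12]. The decoding step is a random coding argument, as in [8]. A periodic Gaussian field with the same kind of derivative estimates is used for a different purpose in [13, Section Q.1].

In Section 2, we formulate the estimation problem. Section 3 proves the lower bound. Section 4 gives the upper bounds and evaluates the formula of [1]. Two technical proofs are placed in the appendices.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $r,\ k,\ d$ | rank of the model, dimension of the manifold, and $d=r+k$ |
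| $M,\ N$ | numbers of observations and of model evaluations |
| $\eta,\ j$ | distance from the linear model, and number of controlled derivatives |
| $n,\ q$ | $n=\eta^2r$ and $q=\min\{n,k\log r\}$ |
| $\gamma_m,\ \Phi$ | standard Gaussian density on $\mathbb R^m$, and distribution function on $\mathbb R$ |
| $h,\ h_0$ | differential entropy, and $h_0=\frac r2\log(2\pi e)$ |
| $I(\cdot\,;\cdot)$ | mutual information |
| $\Vert D^i\psi\Vert$ | supremum of the Euclidean norm of $D^i\psi[v_1,\dots,v_i]$ over unit vectors $v_l$ |

## 2. The estimation problem for a nearly linear under-determined model

### 2.1. The model and the expected information gain

Write $\theta=(s,t)\in\mathbb R^r\times\mathbb R^k$ in Cartesian coordinates, and let the prior be $\gamma_d$. We observe $g(\theta)+\epsilon_i$ for $i=1,\dots,M$, with independent errors $\epsilon_i\sim\mathcal N(0,I_r)$. The sample mean
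$$Y=g(\theta)+Z/\sqrt M,\qquad Z\sim\mathcal N(0,I_r),$$
is sufficient. Hence the expected information gain is
$$I_M(g)=I(\theta;Y)=\frac r2\log M+h(Y)-h_0. \tag{1}$$
We use standard facts about entropy from [14].

### 2.2. The class of models and the non-informative manifold

**Definition 1.** Let $j\ge2$ and $0<\eta\le1/2$. The class $\mathcal G$ consists of the maps $g(s,t)=s+\psi(s,t)$, with $\psi\in C^\infty(\mathbb R^d;\mathbb R^r)$ and
$$\sup_\theta\|D^i\psi(\theta)\|\le\eta,\qquad i=0,1,\dots,j .$$

For $g\in\mathcal G$, the $r$ singular values of the Jacobian $J_g$ lie in $[1-\eta,1+\eta]$. By the contraction principle, $s\mapsto g(s,t)$ is a diffeomorphism of $\mathbb R^r$. We denote its inverse by $S(\cdot,t)$. The non-informative manifold $\{g=y\}$ is the graph of $S(y,\cdot)$, and
$$|S(y,t)-y|\le\eta,\qquad \|\partial_tS\|\le\frac{\eta}{1-\eta}\le1. \tag{2}$$

### 2.3. Algorithms and the minimal error

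An *evaluation* at $\theta$ returns $g(\theta)$ and its derivatives of all orders. Algorithms may be randomized, may choose their points adaptively, and may perform unlimited computation between evaluations.

**Definition 2.** The minimal error is
$$e_M(N)=\inf_{\hat I}\ \sup_{g\in\mathcal G}\ \mathbb E\,|\hat I-I_M(g)|,$$
where $\hat I$ ranges over algorithms that use at most $N$ evaluations.

## 3. A lower bound on the number of model evaluations

### 3.1. A periodic Gaussian field

Let $e(\alpha)=(\cos\alpha,\sin\alpha)$. For a tensor $G\in(\mathbb R^2)^{\otimes m}$, define
$$\Xi_G(\alpha)=\langle G,\ e(\alpha_1)\otimes\cdots\otimes e(\alpha_m)\rangle,\qquad\alpha\in\mathbb R^m .$$
We call $G$ and $\Xi_G$ *standard* if the entries of $G$ are independent $\mathcal N(0,1)$ variables. Since $e(\alpha)$ is a unit vector, fixing some arguments of a standard field leaves a standard field in the others. The following lemma is proved in Appendix A.

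**Lemma 1.** *Let $\Xi$ be a standard field on $\mathbb R^m$, with $m\ge2$.*

*(i) For fixed $\alpha$, we have $\Xi(\alpha)\sim\mathcal N(0,1)$ and $\nabla\Xi(\alpha)\sim\mathcal N(0,I_m)$.*

*(ii) For $\lambda>0$, we have $\mathbb P(\sup|\Xi|\ge\lambda)\le2(7m)^me^{-\lambda^2/8}$.*

*(iii) There is $K=K(j)\ge1$ such that, with probability at least $1-m^{-2m}$,*
$$\sup_\alpha\|D^i\Xi(\alpha)\|\le K\sqrt{m\log m},\qquad 1\le i\le j+1 .$$

### 3.2. Two ensembles of random models

In Sections 3.2–3.5, $k\ge2$ is even, $P>2^{16}$ is a prime, and
$$kP^{2j}\log^2r\le c_1n,\qquad P^k\ge r^8,\qquad M\ge r. \tag{3}$$
The constant $c_1=c_1(j)\le1$ is chosen below. We take $r$ sufficiently large in terms of $j$, and $o(1)$ denotes a term that tends to zero as $r\to\infty$, uniformly under (3). Set
$$\kappa=k\log P,\qquad \rho=P^{-k/8},\qquad R=2K\sqrt{r\log r}.$$
Then $kP\le r$, $d\le2r$, $\kappa\ge8\log r$, $\rho\le1/r$ and $4^k\le1/\rho$.

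We first divide the $t$-space into cells. Apply $\Phi$ to each coordinate and write
$$P\,\Phi(t)=X+v,\qquad X\in\{0,\dots,P-1\}^k,\quad v\in[0,1)^k .$$
Under the prior, $X$ and $v$ are independent and uniform. We regard the cell index $X$ as an element of $\mathbb F_P^k$.

Suppose that a tensor $G_z\in(\mathbb R^2)^{\otimes r}$ is given for each vertex $z\in\mathbb F_P^k$. With $e_0=(1,0)$ and $e_1=(0,1)$, collect the tensors at the vertices of cell $x$ into
$$G^x=\sum_{b\in\{0,1\}^k}G_{x+b}\otimes e_{b_1}\otimes\cdots\otimes e_{b_k}\in(\mathbb R^2)^{\otimes d},\qquad \Xi_x:=\Xi_{G^x}.$$
Fix a smooth function $\beta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1/3]$ and $\pi/2$ on $[2/3,\infty)$. Applying $\beta$ to each coordinate, define
$$F(s,t)=\Xi_X(s,\beta(v)),\qquad \psi=\frac ar\,\nabla_sF,\qquad g=s+\psi, \tag{4}$$
where $a>0$ is specified in (5).

The function $F$ is smooth across cell boundaries. Indeed,
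$$F(s,t)=\sum_z\Xi_{G_z}(s)\prod_{l=1}^kw(P\Phi(t_l)-z_l),$$
where $w$ is the smooth $P$-periodic function equal to $\cos\beta(u)$ on $[0,1]$, to $\sin\beta(u+1)$ on $[-1,0]$, and to zero on the rest of a period.

Call cell $x$ *regular* if $\sup\|D^i\Xi_x\|\le R$ for $1\le i\le j+1$. Inside a cell, the map $(s,t)\mapsto(s,\beta(v))$ acts on each coordinate separately. The norm of its $i$th derivative is therefore bounded by the largest $i$th derivative of a coordinate function, which is at most $C(j)P^i$ for $1\le i\le j$. The chain rule gives $C_1=C_1(j)\ge1$ such that, on every regular cell,
$$\|D^i\psi\|\le C_1P^j\,aR/r,\qquad0\le i\le j.$$
We choose
$$a=\frac{\eta r}{C_1P^jR},\qquad c_1=\frac{10^{-6}}{4K^4C_1^2}. \tag{5}$$
Then $g\in\mathcal G$ whenever all cells are regular. Moreover, (3) gives
$$\frac{aR}{r}\le\frac1{10},\qquad a^2=\frac{n}{4K^2C_1^2P^{2j}\log r}\ge10^6K^2k\log r. \tag{6}$$

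**Definition 3.** In the *independent ensemble*, the $G_z$ are independent standard tensors. In the *periodic ensemble*, $G_z=G'_{Az}$. Here $A$ is a uniformly random $(k/2)\times k$ matrix over $\mathbb F_P$, and the $G'_u$, $u\in\mathbb F_P^{k/2}$, are standard tensors, independent of each other and of $A$.

In the periodic ensemble, let $\mathcal A$ be the event that $A$ is injective on $\{0,1\}^k$. In the independent ensemble, let $\mathcal A$ be the sure event. A fixed nonzero vector lies in $\ker A$ with probability $P^{-k/2}$. A union bound over $\{-1,0,1\}^k$ gives $\mathbb P(\mathcal A^c)\le3^kP^{-k/2}\le\rho^3$.

Every $G^x$ is standard in the independent ensemble, and also in the periodic ensemble conditionally on any $A$ in $\mathcal A$. Since $K\sqrt{d\log d}\le R$, Lemma 1(iii) shows that in both ensembles
$$\mathbb P(\mathcal A\text{ holds and all cells are regular})\ge1-\rho^3-P^kd^{-2d}=1-o(1). \tag{7}$$

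Entropies and mutual informations below are computed for a fixed model. They are thus random variables under each ensemble.

### 3.3. Recovery of the cell from the data

**Lemma 2.** *In the periodic ensemble, $I(X;Y)\le\kappa/2$ always. In the independent ensemble, $I(X;Y)\ge3\kappa/4$ with probability at least $0.99$.*

**Proof.** By (4), the law of $Y$ given $X=x$ depends only on $G^x$. In the periodic ensemble, $G^x$ depends on $x$ only through $Ax$, which takes at most $P^{k/2}$ values. This proves the first claim.

For the independent ensemble, define the list
$$\mathcal L(Y)=\Big\{x:\ \sup_{\alpha\in\mathbb R^k}\Xi_x(Y,\alpha)\ge a/8\Big\}.$$
Let $\hat X$ be its first element in a fixed ordering, or $0$ if the list is empty. We fix $\theta=(s,t)$ and compute probabilities over the tensors and $Z$.

We first show that the true cell is listed. The function $f=F(\cdot,t)$ is a standard field on $\mathbb R^r$. By Lemma 1 and (6), with probability $1-o(1)$, the cell $X$ is regular, $f(s)\ge-a/8$, and $|\nabla f(s)|^2\ge3r/4$. On this event, Taylor's theorem gives
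$$f(g(\theta))\ge f(s)+\frac ar|\nabla f(s)|^2\Big(1-\frac{aR}{2r}\Big)\ge-\frac a8+\frac{3a}4\cdot\frac{19}{20}\ge\frac a2 .$$

Now fix such tensors and average over $Z$. Since $\mathbb E\,e(\alpha+Z_l/\sqrt M)=e^{-1/(2M)}e(\alpha)$, we obtain
$$\mathbb E_Zf(Y)=e^{-r/(2M)}f(g(\theta))\ge a/4 .$$
The function $f$ is $R$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}_Zf(Y)\le R^2/M\le4K^2\log r$. By Chebyshev's inequality and (6),
$$\mathbb P_Z\big(f(Y)<a/8\big)\le\frac{256K^2\log r}{a^2}\le2\cdot10^{-4}.$$
As $f(Y)=\Xi_X(Y,\beta(v))$, it follows that $\mathbb P(X\notin\mathcal L(Y))\le2\cdot10^{-4}+o(1)$.

Next, we show that distant cells are not listed. If $x-X\notin\{-1,0,1\}^k$, the cells $x$ and $X$ share no vertex. Then $\Xi_x$ is independent of $Y$, and $\Xi_x(Y,\cdot)$ is a standard field on $\mathbb R^k$. By Lemma 1(ii), the probability that any such cell is listed is at most
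$$2(7kP)^ke^{-a^2/512}\le2(7r)^kr^{-1000k}=o(1).$$

For fixed tensors, let $p_e$ be the probability over $(\theta,Z)$ that $\hat X-X\notin\{-1,0,1\}^k$. The bounds above are uniform in $\theta$, so $\mathbb Ep_e\le10^{-3}$ for large $r$. By Markov's inequality, $p_e\le1/10$ with probability at least $0.99$. In that case, Fano's inequality for a list of size $3^k$ gives
$$I(X;Y)\ge\kappa-\log2-k\log3-p_e\kappa\ge3\kappa/4,$$
where we used $\log3\le\frac1{10}\log P$ and $\kappa\ge22$. □

### 3.4. The gap between the expected information gains

The two ensembles have the same distribution within a cell, so the remaining part of the entropy cancels.

**Lemma 3.** *There is a deterministic number $m_*$ with the following property. In each ensemble, with probability at least $0.95$, we have $g\in\mathcal G$ and*
$$I_M(g)\ge m_*+\frac\kappa{10}\quad\text{(independent)},\qquad I_M(g)\le m_*-\frac\kappa{10}\quad\text{(periodic)}.$$

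**Proof.** Define $\chi(G^x)=h(Y\mid X=x)-h_0$ if cell $x$ is regular, and $\chi(G^x)=0$ otherwise. The function $\chi$ is the same for every cell and for both ensembles.

On a regular cell, $|\psi|\le1/2$ and $\|\partial_s\psi\|\le1/2$. Conditioning further on $(v,Z)$ and changing variables in $s$ gives $h(Y\mid X=x)\ge h_0-r\log2$. Also, $\mathbb E[|Y|^2\mid X=x]\le9r$, so the Gaussian maximum entropy bound gives $h(Y\mid X=x)\le h_0+r\log3$. Hence $|\chi|\le2r$.

Let $\mu$ be the mean of $\chi$ at a standard tensor, and let $\bar\chi=P^{-k}\sum_x\chi(G^x)$. In the periodic ensemble, condition on a matrix $A$ in $\mathcal A$. Each term of $\bar\chi$ then has mean $\mu$. The terms for $x$ and $x'$ are independent unless $A(x-x'+b)=0$ for some $b\in\{-1,0,1\}^k$. For independent uniform $x$, $x'$ and $A$, that event has probability at most $3^k(P^{-k}+P^{-k/2})\le2\rho^3$. In the independent ensemble, the corresponding probability is at most $3^kP^{-k}$. In both cases,
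$$\mathbb E\big[\mathbf 1_{\mathcal A}(\bar\chi-\mu)^2\big]\le8r^2\rho^3\le8/r .$$

Together with (7), this shows that, with probability $1-o(1)$, we have $g\in\mathcal G$ and $|h(Y\mid X)-h_0-\mu|\le1$. Since $h(Y)=h(Y\mid X)+I(X;Y)$, equation (1) then gives
$$\Big|I_M(g)-\frac r2\log M-\mu-I(X;Y)\Big|\le1 .$$
Take $m_*=\frac r2\log M+\mu+\frac58\kappa$ and apply Lemma 2. For large $r$ we have $\kappa/8-1\ge\kappa/10$, which completes the proof. □

### 3.5. Indistinguishability of the ensembles

We extend each algorithm arbitrarily to models outside $\mathcal G$, keeping its budget of $N$ evaluations.

**Lemma 4.** *If $N\le e^{\kappa/8}$, the laws of the output of any algorithm under the two ensembles are within $\rho$ in total variation.*

**Proof.** An evaluation in cell $x$ is determined by the $2^k$ tensors $G_{x+b}$. We may therefore consider an algorithm that adaptively reads the tensors at distinct vertices $z_1,\dots,z_T$, with $T\le2^kN$.

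In the independent ensemble, each reading returns a fresh standard tensor. In the periodic ensemble, conditionally on $A$, the same is true whenever $Az_i$ has not occurred before. Couple the two runs by using the same internal randomness and the same sequence of fresh tensors, both independent of $A$.

The runs agree unless $Az_i=Az_l$ for two vertices read in the independent run. That run does not depend on $A$. Hence the probability of disagreement is at most
$$(2^kN)^2P^{-k/2}\le4^k\rho^2\le\rho.\qquad\square$$

### 3.6. The lower bound

**Theorem 5.** *Fix $j\ge2$ and $0<\delta\le1/2$. There are positive constants $c,k_0,r_0$, depending only on $j$ and $\delta$, with the following property. Assume that $r\ge r_0$, $k\ge k_0$, $\eta\le1/2$, $n=\eta^2r\ge r^\delta$ and $M\ge r$. Define*
$$Q=\begin{cases}k\log r,& k\le n^{1-\delta},\\[2pt] \min\{k,\ n/\log^2r\},& k>n^{1-\delta},\end{cases}$$
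*and let $N\le e^{cQ}$.*

*(a) The minimal error satisfies $e_M(N)\ge cQ$.*

*(b) Consider any algorithm that chooses between two designs using at most $N$ evaluations of their models. There are two models in $\mathcal G$, with expected information gains differing by at least $cQ$, for which it chooses the worse design with probability at least $1/3$.*

**Proof.** Suppose first that the hypotheses of Section 3.2 hold and that $N\le e^{\kappa/8}$.

For (a), guess the ensemble by comparing $\hat I$ with $m_*$. By Lemma 4, in one of the ensembles the guess is wrong with probability at least $(1-\rho)/2$. By Lemma 3, in that ensemble the event
$$g\in\mathcal G\quad\text{and}\quad|\hat I-I_M(g)|\ge\kappa/10$$
has probability at least $0.4$. Hence $e_M(N)\ge\kappa/25$.

For (b), draw one model from each ensemble, independently, and present them in random order. Apply Lemma 4 with the independent model treated as internal randomness. In either order, the law of the choice is within $\rho$ of its law for two independent-ensemble models. The periodic model is therefore chosen with probability at least $1/2-\rho$. By Lemma 3, with probability at least $0.4-\rho\ge1/3$, both models lie in $\mathcal G$ and the chosen one is worse by at least $\kappa/5$. Averaging yields a fixed ordered pair with this property.

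It remains to choose the parameters. A model may ignore some coordinates of $t$ without changing $I_M$. We can thus use the construction with any even $k'\le k$, and it suffices to satisfy (3) with $k'\log P$ at least a constant multiple of $Q$.

If $k\le n^{1-\delta}$, let $k'$ be the largest even integer not exceeding $k$. By Bertrand's postulate, choose a prime $P$ between $\frac12n^{\delta/(4j)}$ and $n^{\delta/(4j)}$. For large $r$, we have $P>2^{16}$ and
$$k'P^{2j}\log^2r\le n^{1-\delta/2}\log^2r\le c_1n,\qquad\log P\ge\frac{\delta^2}{8j}\log r .$$
Taking $k_0=2+64j/\delta^2$ also ensures that $P^{k'}\ge r^8$.

If $k>n^{1-\delta}$, take $P=65537$. Let $k'$ be the largest even integer not exceeding $\min\{k,\ c_1n/(P^{2j}\log^2r)\}$. This minimum grows at least like a power of $r$. Hence, for large $r$, condition (3) holds and $k'$ is at least a constant multiple of $Q$. □

For large $r$, we have $Q=q$ in the first case, and $Q\ge q/\log^2r$ in both cases.

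## 4. Upper bounds and the accuracy of the linearized manifold

In this section, $r\ge3$, $k\ge0$ and $g\in\mathcal G$ are arbitrary, and $C$ denotes an absolute constant.

### 4.1. The contribution of the manifold integral

Let $y=g(\theta)$ be the noiseless output, with density $p$, and write $\Gamma=\partial_s\psi$. The conditional density of $y$ given $t$ is
$$p_t(y)=\frac{\gamma_r(s)}{\det(I+\Gamma(s,t))},\qquad s=S(y,t). \tag{8}$$
The integral over the non-informative manifold is $p(y)=\int p_t(y)\gamma_k(t)\,dt$. Define
$$W=\frac{p_t(y)}{p(y)},\qquad\Lambda_M(g)=\frac r2\log M+\mathbb E\log\det(I+\Gamma).$$
The quantity $\Lambda_M$ is a single prior average. Jacobi's formula and Definition 1 give
$$|\nabla_\theta\log\det(I+\Gamma)|\le\frac{r\eta}{1-\eta}\le r. \tag{9}$$

**Lemma 6.** *We have $\mathbb E\sqrt W\le e^{Cq}$.*

**Proof.** If $k=0$, then $W=1$. We prove the bounds $e^n$ for all $k$, and $e^{Ck\log r}$ for $1\le k\le r$. This suffices because $q=n$ when $k>r$.

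For the first bound, fix $t$. By (8),
$$\mathbb E_s\frac{p_t(y)}{\gamma_r(y)}=\mathbb E_s\frac{e^{\langle s,\psi\rangle+|\psi|^2/2}}{\det(I+\Gamma)} .$$
The reflected map $s\mapsto s-\psi(s,t)$ is also a diffeomorphism. The Gaussian change of variables formula (see [15] for its general form) gives
$$\mathbb E_s\big[e^{\langle s,\psi\rangle-|\psi|^2/2}\det(I-\Gamma)\big]=1 .$$
The ratio of the two integrands is
$$\frac{e^{|\psi|^2}}{\det(I-\Gamma^2)}\le e^{\eta^2}(1-\eta^2)^{-r}\le e^{2n}.$$
Thus $\mathbb E[p_t(y)/\gamma_r(y)]\le e^{2n}$. Since $\mathbb E[\gamma_r(y)/p(y)]=1$, the Cauchy–Schwarz inequality gives $\mathbb E\sqrt W\le e^n$.

For the second bound, restrict the integral defining $p(y)$ to the cube of side $r^{-2}$ centered at $t$. For $t'$ in this cube, (2) shows that $(S(y,t'),t')$ is within $1/r$ of $\theta$. By (8) and (9), the logarithm of $p_{t'}(y)\gamma_k(t')$ differs from its value at $t$ by at most $2+|\theta|/r$. Therefore,
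$$\sqrt W\le r^k(2\pi)^{k/4}\exp\Big(\frac{|t|^2}4+1+\frac{|\theta|}{2r}\Big).$$
Using $|\theta|\le1+|\theta|^2/4$ and evaluating the Gaussian integrals gives $\mathbb E\sqrt W\le C(4r)^k$. □

**Lemma 7.** *The expected information gain satisfies*
$$I_M(g)=\Lambda_M(g)+I(t;y)+E_M,\qquad 0\le I(t;y)\le Cq,\qquad0\le E_M\le\frac{8r^2}M. \tag{10}$$

**Proof.** By (8), $h(y\mid t)=h_0+\mathbb E\log\det(I+\Gamma)$. Hence (1) gives the identity, with $E_M=h(Y)-h(y)\ge0$. Jensen's inequality and Lemma 6 give
$$I(t;y)=\mathbb E\log W\le2\log\mathbb E\sqrt W\le Cq.$$

By (8) and (9), $|\nabla_y\log p_t(y)|\le2(|s|+r)$, so each $p_t$ has Fisher information at most $16r^2$. Fisher information is convex, so the same bound holds for $p$ and for its Gaussian convolutions. Integrating de Bruijn's identity over variances in $[0,1/M]$ gives $E_M\le8r^2/M$. □

### 4.2. Single-loop and double-loop estimators

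**Theorem 8.** *For $0<\varepsilon\le1$, algorithms that use only values and Jacobians achieve*
$$e_M(N)\le Cq+\varepsilon+\frac{8r^2}M\qquad\text{if}\quad N\ge r^2\varepsilon^{-2}, \tag{11}$$
$$e_M(N)\le\varepsilon+\frac{8r^2}M\qquad\text{if}\quad N\ge Ce^{Cq}\,r^2\varepsilon^{-4}\log(r/\varepsilon). \tag{12}$$

**Proof.** Since $|\log\det(I+\Gamma)|\le r$, Monte Carlo sampling estimates $\Lambda_M$ with mean absolute error at most $r/\sqrt N$. Lemma 7 then gives (11). The proof of (12) is in Appendix B. □

For determined models, $q=0$, and (11) gives polynomial cost. Combining Theorems 5 and 8 gives the following result for under-determined models.

**Corollary 9.** *Assume the hypotheses of Theorem 5 and $M\ge16r^2$. Let $N_*$ be the least $N$ with $e_M(N)\le1$. Then*
$$cQ\le\log N_*\le Cq,\qquad\text{and}\qquad cQ\le e_M(N)\le Cq\quad\text{whenever }r^2\le N\le e^{cQ}.$$
*If $k\le n^{1-\delta}$, both quantities are of exact order $k\log r$. In all other cases, they are determined up to a factor $O(\log^2r)$.*

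The polynomial factors in (12) are absorbed here because $q\ge\log r$ for large $r$. The corollary also shows that, as $r\to\infty$, $N_*$ is polynomial in $r$ exactly when $k$ stays bounded.

### 4.3. Linearization of the manifold

The formula in [1, Theorem 8] integrates the prior over the tangent plane at a point $\theta^*$ where the prior is largest on the manifold. For our prior, $\theta^*$ is a point of $\{g=g(\theta)\}$ nearest to the origin. It is orthogonal to the tangent plane, so the linearized marginal is $(2\pi)^{-r/2}e^{-|\theta^*|^2/2}$. The projected covariance, evaluated at $\theta$, has determinant $M^{-r}/\det(J_gJ_g^T)$. The formula therefore reads
$$\tilde\Lambda_M(g)=\frac r2\log M+\frac12\mathbb E\log\det(J_gJ_g^T)+\frac12\big(\mathbb E|\theta^*|^2-r\big).$$

**Theorem 10.** *For every $g\in\mathcal G$,*
$$|I_M(g)-\tilde\Lambda_M(g)|\le Cq+3\sqrt n+\frac{8r^2}M .$$

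**Proof.** Let $V=(I+\Gamma)^{-1}\partial_t\psi$, so that $\|V\|\le2\eta$. Then
$$\tfrac12\log\det(J_gJ_g^T)-\log\det(I+\Gamma)=\tfrac12\log\det(I+VV^T).$$
This lies between $0$ and $2\eta^2\min\{r,k\}\le2q$.

By (2), every point of $\{g=y\}$ has norm at least $|y|-\eta$, while the point $(S(y,0),0)$ has norm at most $|y|+\eta$. Also $|y-s|\le\eta$. Hence $\big||\theta^*|-|s|\big|\le2\eta$, and
$$\big|\mathbb E|\theta^*|^2-r\big|\le4\eta\sqrt r+4\eta^2\le6\sqrt n .$$
Thus $|\tilde\Lambda_M-\Lambda_M|\le2q+3\sqrt n$, and Lemma 7 completes the proof. □

Under the hypotheses of Corollary 9, this error is $O(q)$ as soon as $k\ge\sqrt n$. No algorithm with $e^{cQ}$ evaluations then improves on the worst-case error of the linearized formula by more than a factor $O(\log^2r)$. For $\sqrt n\le k\le n^{1-\delta}$, none improves on it by more than a constant factor.

## 5. Conclusion

In this work, we bounded from both sides the cost of the manifold integral in the Laplace method for nearly linear under-determined models with a Gaussian prior. The remainder in (10) is $O(1/M)$ with a polynomial constant, so for large $M$ the difficulty lies in the term $I(t;y)$. Under the hypotheses of Corollary 9, one quantity, $q=\min\{\eta^2r,k\log r\}$, governs both the error of inexpensive estimators and the logarithm of the cost of accurate ones. Bounded derivatives, a well-conditioned Jacobian and a connected, nearly flat manifold do not remove this cost.

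These are worst-case statements. They are consistent with the small errors reported in [1], where the rank is at most two, and we do not claim that the hard models arise from a particular differential equation. For $k>n^{1-\delta}$, a factor of up to $\log^2r$ remains between our bounds. One logarithm comes from the uniform derivative bound in Lemma 1(iii), and the other from the supremum over a cell in Lemma 2. We do not know whether either can be removed.

## Appendix A. Proof of Lemma 1

Let $\omega$ be uniform on $\{-1,1\}^m$. The covariance of $\Xi$ is
$$\prod_l\cos(\alpha_l-\alpha'_l)=\mathbb E\cos\langle\omega,\alpha-\alpha'\rangle .$$
Differentiating this identity proves (i). It also shows that, for unit vectors $v_1,\dots,v_i$, the function $f(\alpha)=D^i\Xi(\alpha)[v_1,\dots,v_i]$ is centered Gaussian at each point, with
$$\operatorname{Var}f(\alpha)=\mathbb E\prod_{l=1}^i\langle\omega,v_l\rangle^2\le(2i-1)!!\,.$$
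The last step uses the Hölder and Khintchine inequalities.

In each variable $\alpha_l$, the function $f$ is a linear combination of $\cos\alpha_l$ and $\sin\alpha_l$. Thus $\partial_lf$ is a translate of $f$, and
$$|f(\alpha)-f(\alpha')|\le\|\alpha-\alpha'\|_1\sup|f| .$$
Take the grid with $7m$ equally spaced points per period in each coordinate. Every point is within $\ell^1$ distance $\pi/7<1/2$ of the grid. Hence $\sup|f|$ is at most twice the maximum of $|f|$ on the grid. With $i=0$, a union bound proves (ii).

For (iii), take a $1/2$-net of the unit sphere with at most $5^m$ points. Restricting each $v_l$ to this net reduces the multilinear norm by a factor of at most $2$ per argument. Therefore,
$$\mathbb P\big(\sup\|D^i\Xi\|>\lambda\big)\le2(7m)^m5^{im}\exp\Big(-\frac{\lambda^2}{2\cdot4^{i+1}(2i-1)!!}\Big).$$
Set $\lambda=K\sqrt{m\log m}$ and sum over $1\le i\le j+1$. For $K=K(j)$ large enough, the sum is at most $m^{-2m}$. □

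## Appendix B. Proof of the cost estimate in Equation (12)

We use the prior contrastive estimator of [16], applied to the noiseless output and the variable $t$ only. Draw $(s,t_1)$ from the prior and set $y=g(s,t_1)$. Draw $t_2,\dots,t_L$ independently from $\gamma_k$, and let
$$\hat p=\frac1L\sum_{l=1}^Lp_{t_l}(y).$$
By symmetry in the indices,
$$\mathbb E\frac{p(y)}{\hat p}=\int p(y)\int\frac{p_{t_1}(y)}{\hat p}\prod_{l}\gamma_k(t_l)\,dt_l\,dy=1 .$$
Also, $\mathbb E[\hat p/p(y)\mid y,t_1]\le1+W/L$, where $W$ is evaluated at $(y,t_1)$. Apply Jensen's inequality to both relations. With $\log(1+x)\le\sqrt x$ and Lemma 6, we obtain
$$0\le\mathbb E\log\frac{\hat p}{p(y)}\le\mathbb E\log\Big(1+\frac WL\Big)\le\frac{e^{Cq}}{\sqrt L}.$$
Thus $-\log\hat p$ estimates $h(y)$ with bias at most $\varepsilon/3$ when $L=\lceil9e^{2Cq}\varepsilon^{-2}\rceil$.

By (2) and (8), $|\log p_t(y)-\log\gamma_r(y)|\le|y|+1+r$ for every $t$. Hence $\mathbb E(\log\hat p)^2\le Cr^2$. Averaging $Cr^2\varepsilon^{-2}$ independent copies reduces the mean sampling error to $\varepsilon/3$.

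Finally, we compute each $S(y,t_l)$ by the iteration $S_0=y$, $S_{i+1}=y-\psi(S_i,t_l)$. The iterates stay within $1/2$ of $y$, and $|S_i-S|\le2^{-i}$. By (9), using $S_i$ in (8) changes each $\log p_{t_l}(y)$, and hence $\log\hat p$, by at most $2^{-i}(|y|+1+r)$. So $C\log(r/\varepsilon)$ iterations make the mean of this error at most $\varepsilon/3$.

Substituting the resulting estimate of $h(y)$ for $h(Y)$ in (1) adds the error $E_M\le8r^2/M$. Multiplying the numbers of outer samples, inner samples and iterations gives (12). □
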